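# The $b$-adic diaphony of point processes generated by local rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how evenly points can be spread by a rule that acts on Poisson noise, commutes with all translations of $\mathbb R^d$, and depends weakly on distant noise. The output is assumed to have unit intensity and locally square-integrable counts. Let $\delta(r)$ be the mean number of points of a unit cube that change when the noise beyond distance $r$ is resampled. We show that, if $\delta(r)=o(r^{-d})$, the output is not hyperuniform, and its mean square unnormalized $b$-adic diaphony is asymptotically at least a constant multiple of the Monte Carlo one. The threshold is sharp, as both conclusions fail for a rule with $\delta(r)=O(r^{-d})$. Then we find the best growth exponent of this mean square, in a cube of side $L\to\infty$, under the constraint $\delta(r)=O(r^{-\alpha})$. It equals $\min\{2\alpha,d-1\}$ for $0<\alpha\le d$ and jumps to $d$ for $\alpha>d$. For rules of finite range $R\ge1$, the largest asymptotic gain over Monte Carlo is a factor of order $R^d$.

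*Key words and phrases.* $b$-adic diaphony, hyperuniformity, factors of Poisson processes, stabilization, repulsive point processes.

## 1. Introduction

The $b$-adic diaphony $F_{b,N}$, introduced in [13] for $b=2$ and in [12] for general $b$, measures how far $N$ points of $[0,1)^d$ are from being equidistributed. Its behavior for independent uniform points was described by Seri [25]. He also proved that a sequence of point sets beats a random sample, with probability tending to one, exactly when $NF_{b,N}^2\to0$. He then examined the glowworms of the Waitomo caves, which keep their distance from one another, and a simulation of them by a local exclusion rule. The simulated worms turned out to be much better distributed than independent points.

This leads to the question addressed here. Can points that organize themselves locally, with no common grid or origin, be better than Monte Carlo points by more than a constant factor? If they can, from how far away must they receive information, and which rates can they reach?

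We answer without fixing a model. We allow every measurable translation-equivariant rule that turns marked Poisson noise into a point process with unit intensity and locally square-integrable counts. Locality is measured by the mean number $\delta(r)$ of points of a unit cube that change when the noise beyond distance $r$ is resampled. Quality is measured by $D(L)=\mathbb E[N^2F_{b,N}^2]$, computed on the $N\approx L^d$ points in a cube of side $L$. Table 1 gives the best exponents under the constraint $\delta(r)=O(r^{-\alpha})$.

**Table 1.** Optimal rates, up to an arbitrarily small loss in the exponent.

| Locality | $D(L)$ | Corresponding size of $F_{b,N}^2$ |
|---|---|---|
| $\alpha>d$ | $L^d$ | $N^{-1}$ |
| $(d-1)/2\le\alpha\le d$ | $L^{d-1}$ | $N^{-1-1/d}$ |
| $0<\alpha\le(d-1)/2$ | $L^{2\alpha}$ | $N^{-2+2\alpha/d}$ |

The jump between the first two rows concerns hyperuniformity, i.e. the property that the variance of the number of points in a large window is negligible with respect to its volume (see [17, 28]). We locate it up to a constant factor. Every hyperuniform output satisfies $\limsup r^d\delta(r)\ge c_d>0$, and there is one with $\delta(r)\le C_dr^{-d}$.

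Lower bounds of volume order on the variance are known in several settings:

- for Poisson functionals satisfying a non-degeneracy condition on the effect of adding points [20, 24];
- for random sequential packing [21, 23];
- for Gibbs processes with short-range interactions [7];
- for sufficiently mixing transports of a Poisson process [16].

These results use either the structure of the model or a non-degeneracy hypothesis. Our theorem shows that locality alone is enough. In the other direction, hyperuniform processes can be built from Poisson input through partitions into cells of equal volume [16, 17]; see also [18]. To our knowledge, neither the sharp locality threshold nor the rates of Table 1 were known.

Several ideas in the proofs have antecedents. The first lower bound starts from a torus that should contain a half-integer number of points. Related integrality obstructions appear in [1, 19] and, for matchings on the line, in [14]. Other lower bounds on the range of equivariant rules are in [4, 15]. Our first construction is a multiscale relative of pivotal sampling [8, 11]. The second one uses the principle that altering a small fraction of a random sample can greatly reduce its discrepancy [5, 9, 26]. We apply it at infinitely many scales, with the help of dead leaves partitions [6], Smolyak's projection [27] and Beck–Fiala rounding [2, 3].

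Section 2 contains the definitions. Section 3 deals with the threshold and with rules of finite range, and Section 4 with the optimal exponents. Section 5 returns to the glowworms. Section 6 concludes, and all proofs are collected in Section 7.

## 2. Mathematical preliminaries and definitions

We write $\mathbb N$ for the positive integers, $\mathbb N_0=\mathbb N\cup\{0\}$, $Q=[0,1)^d$ and $Q^{+r}=[-r,1+r)^d$. A *box* is a product of bounded intervals $[x_i,y_i)$. A *convex body* is a bounded convex Borel set with non-empty interior. The volume of $A$ is $|A|$, and the total variation of a signed measure $\mu$ is $|\mu|$. For $\mathbf a\in\mathbb N_0^d$ we put $|\mathbf a|=a_1+\dots+a_d$. The variance is $\mathbb V$ and the $L^p$ norm is $\|\cdot\|_p$. Point sets are identified with counting measures, and repeated points are allowed.

Fix an integer $b\ge2$, and let ${}_b\mathrm{wal}_{\mathbf k}$, $\mathbf k\in\mathbb N_0^d$, be the Walsh functions in base $b$ (see [25, Section 2]).

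**Definition 2.1.** Let $r_b(0)=1$, let $r_b(k)=b^{-2a}$ for $b^a\le k<b^{a+1}$, and let $r_b(\mathbf k)=\prod_i r_b(k_i)$. The *$b$-adic diaphony* of $\mathbf x_1,\dots,\mathbf x_N\in Q$ is given by
$$N^2F_{b,N}^2=\frac1{(1+b)^d-1}\sum_{\mathbf k\ne\mathbf 0}r_b(\mathbf k)\Big|\sum_{h=1}^N{}_b\mathrm{wal}_{\mathbf k}(\mathbf x_h)\Big|^2 .$$

The *noise* is a Poisson process on $\mathbb R^d\times\mathbb M$ whose intensity is the product of Lebesgue measure and a $\sigma$-finite measure on a standard Borel space $\mathbb M$. It can therefore carry countably many independent marked Poisson processes.

**Definition 2.2.** A *rule* is a measurable map from the noise to a locally finite counting measure $\xi$ on $\mathbb R^d$ that commutes with all translations of $\mathbb R^d$ and satisfies $\mathbb E\xi(Q)=1$ and $\mathbb E\xi(Q)^2<\infty$.

**Definition 2.3.** Keep the noise over $Q^{+r}$, replace the rest by an independent copy, and call $\xi^{(r)}$ the new output. The *locality moduli* of the rule are
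$$\delta(r):=\mathbb E|\xi-\xi^{(r)}|(Q),\qquad \delta_0(r):=\sup_{A}\mathbb E|\xi(A)-\xi^{(r)}(A)|,$$
where $A$ runs over the convex Borel subsets of $Q$. The rule has *range* $R$ if $\delta(R)=0$.

*Remark 2.4.* Clearly $\delta_0\le\delta$. The modulus $\delta$ counts every point that is created, removed or moved. A small displacement contributes to $\delta_0$ only if it crosses the boundary of $A$. Resampling coefficients of this kind are common in time series analysis [29].

Let $N=\xi([0,L)^d)$. Rescale these $N$ points to $Q$ and put
$$S_L:=N^2F_{b,N}^2,\qquad D(L):=\mathbb ES_L,$$
with $S_L=0$ if $N=0$. The Poisson process has $D(L)=L^d$, which is our Monte Carlo benchmark. The *$p$-value* is the conditional probability, given $\xi$, that $N$ independent uniform points have a larger diaphony than the observed ones. The output is *hyperuniform* if $\mathbb V\xi(LW)=o(L^d)$ when $W$ is the unit ball.

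## 3. Asymptotic properties of local rules

The first result says that a sufficiently local rule cannot suppress fluctuations on large scales. It only involves the weaker modulus $\delta_0$.

**Theorem 3.1.** *For every $d\ge1$ there is $c_d>0$ with the following property. Consider a rule such that*
$$\limsup_{r\to\infty}r^d\delta_0(r)<c_d. \tag{3.1}$$

(i) *There is $\sigma>0$ such that, for every convex body $W$,*
$$\liminf_{L\to\infty}\frac{\mathbb V\xi(LW)}{|LW|}\ge\sigma^2 .$$
*In particular, $\xi$ is not hyperuniform.*

(ii) *For every base $b$, $\liminf_{L\to\infty}D(L)/L^d>0$.*

(iii) *Suppose that $\sum_{r\in\mathbb N}r^{d-1}\delta_0(r)<\infty$, which implies (3.1). Then there is no sequence $L\to\infty$ along which $S_L/L^d\to0$ in probability. Hence the $p$-value does not converge to $1$ in probability.*

The second result shows that only the value of the constant in (3.1) could be improved.

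**Theorem 3.2.** *For every $d\ge1$ there is a rule with $\delta(r)\le C_dr^{-d}$ such that, for every convex body $W$ and every base $b$,*
$$\mathbb V\xi(LW)=O(L^{d-1}),\qquad D(L)=O(L^{d-1}\ln L)\qquad\text{if }d\ge2,$$
$$\mathbb V\xi(LW)=O(\ln L),\qquad D(L)=O(\ln^2L)\qquad\text{if }d=1.$$

*Remark 3.3.* (a) Equivariance under all translations is essential. Jittered sampling, with one uniform point in each cell of $\mathbb Z^d$, is local and hyperuniform, but it uses a grid known everywhere.

(b) Theorem 3.1 relies on the counts being integers. Lebesgue measure is an equivariant output of range zero with no fluctuations.

(c) The process in Theorem 3.2 can be taken without repeated points, as shown at the end of its proof.

For rules of finite range, the best constant factor can be found up to constants depending on $d$.

**Theorem 3.4.** *Let $R\ge1$. For every rule of range $R$, the limits*
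$$\sigma^2:=\lim_{L\to\infty}\frac{\mathbb VN}{L^d}=\lim_{L\to\infty}\frac{D(L)}{L^d}$$
*exist, are equal, and satisfy $\sigma^2\ge c'_dR^{-d}$. There is a rule of range $R$ with $\sigma^2\le C'_dR^{-d}$. The positive constants $c'_d$ and $C'_d$ depend only on $d$.*

Thus a rule that inspects a region containing about $m$ output points can reduce the mean square diaphony by a factor of order $m$, and not more.

## 4. Optimal rates under a locality constraint

Define
$$\beta(\alpha):=\begin{cases}\min\{2\alpha,\,d-1\}&\text{if }0<\alpha\le d,\\ d&\text{if }\alpha>d.\end{cases}$$

**Theorem 4.1.** *Let $d\ge1$ and $\alpha>0$.*

(i) *Every rule with $\delta(r)=O(r^{-\alpha})$ satisfies, in every base $b$,*
$$\liminf_{L\to\infty}\frac{\ln D(L)}{\ln L}\ge\beta(\alpha).$$

(ii) *For every $\varepsilon>0$ there is a rule with $\delta(r)=O(r^{-\alpha})$ such that $D(L)=O(L^{\beta(\alpha)+\varepsilon})$ in every base $b$.*

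*Remark 4.2.* (a) For $d\ge2$, the exponent is constant on $[(d-1)/2,d]$. On this interval, additional long-range information does not improve it.

(b) Taking $\alpha$ small gives stationary factors of Poisson noise with $D(L)=O(L^\varepsilon)$. Their exponent is arbitrarily close to the one of quasi-Monte Carlo point sets. For $d\ge2$, no rule with polynomially decaying $\delta$ attains $D(L)=L^{o(1)}$.

(c) The proof gives the same statement for the largest variance of $\xi(I)$ over boxes $I\subset[0,L)^d$, in place of $D(L)$.

(d) For $\alpha\le d$, part (i) uses $\delta$, and we do not claim it for $\delta_0$.

The exponent $2\alpha$ has a simple explanation. A very thin slab of volume $v$ has fluctuations of order $\sqrt v$ unless its points are coordinated over distances of order $L$. Only about $vL^{-\alpha}$ of them respond to the noise at such distances. They are too few to cancel the fluctuations when $v\ll L^{2\alpha}$.

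## 5. An application

The continuum version of the worm simulation described in [10] and analyzed in [25, Section 5] is random sequential packing. Candidates arrive at random, and each is accepted if no accepted point is too close. One can imagine many more elaborate behaviors, with variable territories, cannibalism or relocation. The next result covers all of them at once, under a moment condition on the distance over which decisions propagate.

A random variable $\mathcal R$ is a *radius of stabilization* if, for every $r$, the event $\{\mathcal R\le r\}$ is determined by the noise over $Q^{+r}$ and, on this event, $\xi$ and $\xi^{(r)}$ agree on $Q$ almost surely.

**Corollary 5.1.** *If a rule has a radius of stabilization with $\mathbb E[\xi(Q)\mathcal R^d]<\infty$, all the conclusions of Theorem 3.1 hold. If its output is hyperuniform, every radius of stabilization satisfies*
$$\limsup_{r\to\infty}r^d\,\mathbb E\big[\xi(Q)\mathbf 1\{\mathcal R>r\}\big]\ge c_d/2 .$$

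Random sequential packing stabilizes exponentially fast, and its variance was bounded from below by arguments specific to the model [21, 23]. By Corollary 5.1, no modification that keeps this property can satisfy the criterion $NF_{b,N}^2\to0$ in probability. A large $p$-value for such worms reflects a gain by a constant factor, which Theorem 3.4 shows can be considerable.

The corollary also restricts exact simulation. The sine process, the Ginibre ensemble and the zeros of the planar Gaussian analytic function are hyperuniform [17]. Hence none of them, scaled to unit intensity, can be generated by a rule with $\delta_0(r)=o(r^{-d})$. For the last two this holds in spite of the very fast decay of their correlations.

## 6. Conclusions

For translation-equivariant rules acting on Poisson noise, we have found the degree of locality at which hyperuniformity becomes possible. We have also found the best exponent of the mean square $b$-adic diaphony for every polynomial decay of $\delta$. Two questions remain open. The first is the size of the subpolynomial factors in Theorem 4.1. The second is the optimal exponent for $\alpha\le d$ when only $\delta_0$ is constrained, so that distant noise may move all points slightly.

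## 7. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $L$, on the scale $r$, or on the stage of a construction.

We use two elementary facts.

**(F1)** If $X$ is within $L^1$ distance $e$ of a $\mathcal G$-measurable variable, then $\mathbb E|X-\mathbb E[X\mid\mathcal G]|\le2e$.

**(F2)** For $A\subset Q$, the variable $\xi(A)$ is within $L^1$ distance $\mathbb E|\xi(A)-\xi^{(r)}(A)|$ of its conditional expectation given the noise over $Q^{+r}$. This is Jensen's inequality.

By (F2), $\delta_0(r')\le2\delta_0(r)$ for $r'\ge r$. So the summability condition in Theorem 3.1 (iii) implies $r^d\delta_0(r)\to0$.

For $\mathbf a\in\mathbb N^d$, let $I_{\mathbf a}=\prod_i[0,Lb^{-a_i})$, and let $I'_{\mathbf a}$ be its translate by $Lb^{-a_1}$ in the first coordinate. Let $\mathcal J_{\mathbf a}$ be the partition of $[0,L)^d$ into translates of $I_{\mathbf a}$. Put $\kappa=(b^2-1)^d/((1+b)^d-1)$.

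**Lemma 7.1.** *For every rule,*
$$S_L=\kappa\sum_{\mathbf a\in\mathbb N^d}b^{-|\mathbf a|}\sum_{J\in\mathcal J_{\mathbf a}}\big(\xi(J)-b^{-|\mathbf a|}N\big)^2, \tag{7.1}$$
$$D(L)=\kappa\sum_{\mathbf a\in\mathbb N^d}\big(\mathbb V\xi(I_{\mathbf a})-b^{-2|\mathbf a|}\mathbb VN\big), \tag{7.2}$$
$$D(L)\ge\frac\kappa6\,\mathbb E\big(\xi(I_{\mathbf a})-\xi(I'_{\mathbf a})\big)^2\quad\text{for every }\mathbf a\in\mathbb N^d. \tag{7.3}$$

*Proof of Lemma 7.1.* We have $r_b(k)=(b^2-1)\sum_{a\ge1}b^{-2a}\mathbf 1\{k<b^a\}$. The Walsh functions with $k_i<b^{a_i}$ for all $i$ are the characters of a group of order $b^{|\mathbf a|}$ whose elements are the boxes of $\mathcal J_{\mathbf a}$. Parseval's identity on this group gives (7.1).

The inner sum in (7.1) equals $\sum_J(\xi(J)-|J|)^2-b^{-|\mathbf a|}(N-L^d)^2$, which gives (7.2).

Finally, $\mathcal J_{\mathbf a}$ contains at least $b^{|\mathbf a|}/3$ disjoint pairs $(J,J')$ that are translates of $(I_{\mathbf a},I'_{\mathbf a})$. Each contributes at least $(\xi(J)-\xi(J'))^2/2$ to the inner sum. Stationarity gives (7.3). $\square$

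Both lower bounds use the following setting. Let $(\omega_x)_{x\in\mathbb Z^n}$ be independent and identically distributed. Let $Y_x$ be a fixed integrable function of this family shifted by $x$. For $r\in\mathbb N$, let $\mathcal F_x^r=\sigma(\omega_y:|y-x|_\infty\le r)$, and put
$$Y_x^r=\mathbb E[Y_x\mid\mathcal F_x^r]-\mathbb EY_x,\qquad e(r)=\mathbb E|Y_0-\mathbb EY_0-Y_0^r| .$$
For a finite set $B\subset\mathbb Z^n$, write $\omega_B=(\omega_x)_{x\in B}$ and
$$G_B^r=\sum_x\mathbb E[Y_x^r\mid\omega_B].$$
Only sites within distance $r$ of $B$ contribute to the sum. Let $g(r)=\mathbb E|G_B^r|$, where $B$ is a cube with $5r$ sites per side.

**Lemma 7.2.** *For every even $M\ge2$,*
$$g(Mr)\ge\tfrac13(M/2)^{n/2}g(r)-3(7Mr)^ne(r).$$

*Proof of Lemma 7.2.* A cube $B'$ of side $5Mr$ contains $k=(M/2)^n$ cubes $B_1,\dots,B_k$ of side $5r$, separated by gaps of $5r$ sites. Let $U$ be their union. Each $Y_x^r$ depends on at most one of the $\omega_{B_i}$. Hence $G_U^r=\sum_iG_{B_i}^r$, a sum of independent centered variables. Symmetrization, Khintchine's inequality and the Cauchy–Schwarz inequality give
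$$\mathbb E|G_U^r|\ge\frac1{2\sqrt2}\,\mathbb E\Big(\sum_i(G_{B_i}^r)^2\Big)^{1/2}\ge\frac{\sqrt k}3\,g(r).$$
Since $G_U^r=\mathbb E[G_{B'}^r\mid\omega_U]$, the same bound holds for $\mathbb E|G_{B'}^r|$. Moreover,
$$\mathbb E|G_{B'}^{Mr}-G_{B'}^r|\le(7Mr)^n\big(e(r)+e(Mr)\big),$$
and $e(Mr)\le2e(r)$ by (F1). $\square$

*Proof of Theorem 3.1.* Let $h=2^{-1/d}$ and $Q_x=h(x+Q)$ for $x\in\mathbb Z^d$. We use the setting above with $n=d$, with $\omega_x$ the noise over $Q_x$ translated to the origin, and with $Y_x=\xi(Q_x)$. Thus $Y_x$ is an integer with mean $1/2$.

For convex $A\subset Q_x$, put $\xi_r(A)=\mathbb E[\xi(A)\mid\mathcal F_x^r]$. Let $\bar e(r)$ be the supremum of $\mathbb E|\xi(A)-\xi_r(A)|$ over such sets. By (F1) and (F2), for large $r$,
$$e(r)\le\bar e(r)\le2\delta_0(hr-1).$$
Fix an even $M$, depending only on $d$, such that $\frac13(M/2)^{d/2}\ge2M^{d/3}$. Set
$$\eta_0=\frac{5^{-d}}{24(7M)^d},\qquad c_d=\frac{\eta_0}4 .$$
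Under (3.1), $r^d\bar e(r)\le\eta_0$ for all sufficiently large $r$. We consider only such $r$.

*Step 1: an odd torus.* Let $r$ be odd. Place independent copies of $\omega_0$ on the torus $(\mathbb Z/5r\mathbb Z)^d$. Evaluate the local functions $Y_x^r$ on this noise, and let $T$ be their sum over the torus. Each term has the same law as on $\mathbb Z^d$. Hence $\mathbb ET=0$ and $\mathbb E\operatorname{dist}(Y_x^r+\frac12,\mathbb Z)\le e(r)$. As $(5r)^d/2$ is a half-integer,
$$\tfrac12\le\mathbb E|T|+\mathbb E\operatorname{dist}\big(T+\tfrac12(5r)^d,\mathbb Z\big)\le\mathbb E|T|+5^d\eta_0 .$$
Therefore $\mathbb E|T|\ge1/4$.

Divide the torus into $5^d$ cubes of side $r$, and resample the noise in one of them, say $E$. Only the terms within distance $r$ of $E$ change. These terms depend on the concentric cube $B$ of side $5r$, without wrapping around. On $\mathbb Z^d$, the same terms appear unaltered in $G_B^r$, and the other terms of $G_B^r$ do not depend on $\omega_E$. So the change of $T$ has the same law as the change of $G_B^r$, and its $L^1$ norm is at most $2g(r)$.

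Resampling the $5^d$ cubes one after another produces an independent copy $T'$ of $T$. Thus $\mathbb E|T|\le\mathbb E|T-T'|\le2\cdot5^dg(r)$, and $g(r)\ge5^{-d}/8$.

*Step 2: growth.* Whenever $g(r)\ge5^{-d}/8$, Lemma 7.2 gives
$$g(Mr)\ge2M^{d/3}g(r)-5^{-d}/8\ge M^{d/3}g(r).$$
Starting from Step 1 and iterating, we obtain
$$\limsup_{r\to\infty}r^{-d/3}g(r)>0. \tag{7.4}$$

*Step 3: larger scales cannot cancel the fluctuation.* Let $W$ be a convex body, and let $W'$ be either empty or a translate of $W$ disjoint from it. Put
$$X_L=\xi(LW)-\xi(LW'),\qquad X_L^s=\sum_x\big(\xi_s(LW\cap Q_x)-\xi_s(LW'\cap Q_x)\big).$$
By martingale convergence, $X_L^s\to X_L$ in $L^2$ as $s\to\infty$.

Fix $r$ and tile $\mathbb Z^d$ by cubes $B_i$ of side $5r$. The variables
$$\varphi_i=\operatorname{sgn}G_{B_i}^r-\mathbb E\operatorname{sgn}G_{B_i}^r$$
are independent and centered, are bounded by $2$, and have variance at most $1$. Let $\Phi_L=\sum_i\varphi_i$, where the sum runs over those $i$ for which $Q_x\subset LW$ for all $x$ within distance $r$ of $B_i$. The number $k_L$ of these indices is asymptotic to $2|LW|(5r)^{-d}$. For each of them,
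$$\operatorname{Cov}(X_L^r,\varphi_i)=\mathbb E[G_{B_i}^r\varphi_i]=g(r).$$

For $s=2^jr$, let $V_x$ be the contribution of the site $x$ to $X_L^{2s}-X_L^s$. It is centered, and satisfies $\|V_x\|_1\le Cs^{-d}$ and $\|V_x\|_2\le C$. It is independent of the family of all the $\varphi_i$ except at most $C(s/r)^d$ of them. The sum of the exceptional ones has $L^8$ norm at most $C(s/r)^{d/2}$. Since $\|V_x\|_{8/7}\le\|V_x\|_1^{3/4}\|V_x\|_2^{1/4}$, Hölder's inequality gives
$$|\operatorname{Cov}(V_x,\Phi_L)|\le Cs^{-3d/4}(s/r)^{d/2}=C2^{-jd/4}r^{-3d/4}.$$
For large $L$, at most $3(5r)^dk_L$ sites contribute. Summing over these sites and over $j\ge0$,
$$\operatorname{Cov}(X_L,\Phi_L)\ge\big(g(r)-C_1r^{d/4}\big)k_L ,$$
where $C_1$ does not depend on $r$ or $W$. By (7.4), we can fix $r$ with $g(r)\ge2C_1r^{d/4}$. For all large $L$ we then have
$$\operatorname{Cov}(X_L,\Phi_L)\ge\tfrac12g(r)k_L,\qquad \mathbb VX_L\ge\tfrac14g(r)^2k_L, \tag{7.5}$$
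the second inequality following from $\mathbb V\Phi_L\le k_L$.

Taking $W'=\emptyset$ proves (i). Taking $LW=I_{\mathbf a}$ and $LW'=I'_{\mathbf a}$ with $\mathbf a=(1,\dots,1)$ proves (ii), by (7.3).

*Step 4: proof of* (iii). Keep the last choice of $W$ and $W'$. Suppose that $S_L/L^d\to0$ in probability along a sequence. By (7.1), $Z_L:=L^{-d/2}X_L\to0$ in probability along it.

Let $X_L-\Delta_i$ be the value of $X_L$ after resampling $\omega_{B_i}$. The variables $\Delta_i$ are uniformly integrable in $i$ and $L$. Indeed, the sites within a fixed distance $s_0$ of $B_i$ contribute an amount bounded in $L^2$. The others contribute at most $C\sum_{s\ge s_0}(r+s)^{d-1}\bar e(s)$ in $L^1$, which tends to $0$ as $s_0\to\infty$.

As $X_L-\Delta_i$ is independent of $\varphi_i$,
$$L^{-d/2}\,\mathbb E[\Phi_L\sin Z_L]=L^{-d}\sum_i\mathbb E\Big[\varphi_i\Delta_i\int_0^1\cos\big(Z_L-tL^{-d/2}\Delta_i\big)\,dt\Big].$$
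The left side tends to $0$ by the Cauchy–Schwarz inequality. The integrals are bounded and tend to $1$ in probability, uniformly in $i$. So the right side equals
$$L^{-d}\sum_i\mathbb E[\varphi_i\Delta_i]+o(1)=L^{-d}\operatorname{Cov}(X_L,\Phi_L)+o(1).$$
This contradicts (7.5).

Finally, $N/L^d\to1$ by the ergodic theorem. If the $p$-value tended to $1$ in probability, it would do so almost surely along a subsequence. By [25, Theorem 3.3], recalled in Section 1, we would have $S_L/N\to0$ along that subsequence, which has just been excluded. $\square$

Our constructions use the dead leaves model [6]. A *leaf process of size $r$* is a Poisson process on $\mathbb R^d\times[0,\infty)$ with intensity $r^{-d}\,dz\,d\tau$. The point $(z,\tau)$ represents the *leaf* $z+[0,r)^d$, falling at time $\tau$. The *cell* of a leaf is the part of it not covered by earlier leaves. A given location is uncovered at time $\tau$ with probability $e^{-\tau}$. Distances below are in the maximum norm.

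*Proof of Theorem 3.2.* We construct point processes $\xi_j$ and residual measures $\mu_j$. Initially $\xi_{-1}=0$ and $\mu_{-1}$ is Lebesgue measure.

At stage $j\ge0$, take an independent leaf process of size $2^j$, and keep the leaves that fall before $\tau_0=(d+1)\ln2$. In each of their cells $E$ with $t=\mu_{j-1}(E)>0$, draw $\lfloor t\rfloor+1$ independent points with law $t^{-1}\mu_{j-1}|_E$. Add the first $\lfloor t\rfloor$ points to $\xi_{j-1}$. Replace $\mu_{j-1}|_E$ by an atom of mass $t-\lfloor t\rfloor$ at the last point. Nothing changes outside these cells. The draws use a mark of the leaf and coordinates relative to its corner, so the construction is equivariant.

Let $u_j$ be the intensity of $\mu_j$. Each retained leaf leaves mass less than one in its cell. Hence
$$u_j\le2^{-d-1}u_{j-1}+\tau_02^{-jd},\qquad\text{and so}\qquad u_j\le2\tau_02^{-jd}.$$
For bounded $A$, the sequence $\nu_j(A)=\xi_j(A)+\mu_j(A)$ is a martingale with mean $|A|$. So $\xi_j$ increases to a point process $\xi$ of intensity one, $\mathbb E(\xi-\xi_j)(Q)=u_j$, and $\nu_j(A)\to\xi(A)$ in $L^1$.

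The restriction of $(\xi_j,\mu_j)$ to a set depends only on the noise within distance $2^{j+2}$ of it. Hence $\delta(r)\le2u_j$ for $r\ge2^{j+2}$, which gives $\delta(r)\le C_dr^{-d}$.

Given the past and the cells of stage $j$, the changes in different cells are independent and centered. With $p=\mu_{j-1}(A\cap E)/t$, the change of $\nu_{j-1}(A)$ due to $E$ has variance at most $tp(1-p)$. This vanishes if $E\subset A$, and is at most $\mu_{j-1}(A\cap E)$ otherwise. Let $A_j$ be the set of points of $A$ within distance $2^j$ of its complement. Orthogonality of martingale increments gives
$$\mathbb V\nu_k(A)\le\sum_{j=0}^ku_{j-1}|A_j|,\qquad \mathbb V\xi(A)\le C\sum_{j\ge0}2^{-jd}|A_j|, \tag{7.6}$$
the second bound following from Fatou's lemma. In particular, $\mathbb E\xi(Q)^2<\infty$.

For $A=LW$ we have $|A_j|\le C\min\{L^d,2^jL^{d-1}\}$, which gives the stated variances. For a box $I$ with shortest side $\ell$ we have $|I_j|\le|I|\min\{1,2d\,2^j/\ell\}$. If $d\ge2$, then $\mathbb V\xi(I)\le C|I|\min\{1,1/\ell\}$, and (7.2) yields
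$$D(L)\le CL^{d-1}\sum_{a\ge1}\min\{Lb^{-a},1\}=O(L^{d-1}\ln L).$$
If $d=1$, then $\mathbb V\xi(I)\le C\ln(1+\ell)$, and $D(L)=O(\ln^2L)$.

To remove repeated points, displace each point by an independent uniform vector in $Q$. The conditional mean of the new count of $A$ is an average of counts of translates of $A$. Its expected conditional variance is at most $|A_0|$. All the bounds are therefore preserved. $\square$

*Proof of Theorem 3.4.* The reduced covariance measure $\Sigma$ of $\xi$ has bounded support and finite total variation, and
$$\mathbb V\xi(A)=\int|A\cap(A+y)|\,\Sigma(dy).$$
Thus $\mathbb V\xi(A)\le C|A|$, and $\mathbb V\xi(LW)/|LW|\to\sigma^2:=\Sigma(\mathbb R^d)$. Dominated convergence in (7.2) gives
$$\frac{D(L)}{L^d}\to\kappa\sigma^2\sum_{\mathbf a\in\mathbb N^d}\big(b^{-|\mathbf a|}-b^{-2|\mathbf a|}\big)=\sigma^2 .$$

In Step 1 of the proof of Theorem 3.1, take the least odd $r$ with $hr-1\ge R$. Then $e(r)=0$, so $T$ is a half-integer and $\mathbb ET^2\ge1/4$. Any two windows of radius $r$ on the torus can be lifted together to $\mathbb Z^d$ without changing their overlap. Consequently,
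$$\mathbb ET^2=(5r)^d\sum_{x\in\mathbb Z^d}\operatorname{Cov}(Y_0,Y_x)=\tfrac12(5r)^d\sigma^2,$$
and $\sigma^2\ge c'_dR^{-d}$.

For the upper bound, use a Poisson process if $R<4$. Otherwise, stop the construction of Theorem 3.2 at the largest $j$ with $2^{j+2}\le R$, and add to $\xi_j$ a conditionally Poisson process with intensity $\mu_j$. This does not increase the range: use the marks of the leaves for the atoms, and independent Poisson noise on the uncovered set. The variance of the count of $A$ is $\mathbb V\nu_j(A)+u_j|A|$. By (7.6), $\sigma^2=u_j\le C'_dR^{-d}$. $\square$

*Proof of Theorem 4.1* (i). For $\alpha>d$, apply Theorem 3.1.

Let $d=1$ and $N\ge1$. In (7.1), choose $a$ with $1/(2b)<Nb^{-a}\le1/2$. As the counts are integers, $S_L\ge\kappa/(4b^2)$. This gives the required exponent $0$.

Let now $n=d-1\ge1$. Since $\alpha$ may be decreased, it suffices to assume $2\alpha<n$ and prove the lower bound $2\alpha$. Fix $0<\vartheta<2\alpha$, and then $0<\lambda<1/2$ such that $\vartheta(1-\lambda)<\alpha$. For large $L$, choose $\mathbf a=(1,\dots,1,a_d)$ so that $\ell=Lb^{-a_d}$ lies between $L^{\vartheta-n}/b$ and $L^{\vartheta-n}$.

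For $x\in\mathbb Z^n$, let $\omega_x$ be the noise over the column $(x+[0,1)^n)\times\mathbb R$. Put
$$P_x=(x+[0,1)^n)\times[0,\ell),\qquad Y_x=\xi(P_x).$$
A Borel set $A\subset P_x$ has $\lfloor1/\ell\rfloor$ disjoint vertical translates in a unit cube, and $\mathcal F_x^r$ is invariant under vertical translations. Summing (F1) and (F2) over these translates gives
$$\mathbb E\big|\xi(A)-\mathbb E[\xi(A)\mid\mathcal F_x^r]\big|\le4\ell\,\delta(r)\le C\ell r^{-\alpha}. \tag{7.7}$$

Let $r_0$ be the largest integer such that $m:=\ell(7r_0)^n\le1/2$. As $L\to\infty$, we have $r_0\to\infty$, $r_0=o(L)$ and $m\to1/2$. Let $B$ be a cube of side $5r_0$, and let $B^-$ be its central cube of side $3r_0$. Since $Y_x^{r_0}+\ell\ge0$,
$$G_B^{r_0}+m\ge\sum_{x\in B^-}(Y_x^{r_0}+\ell).$$
The variable $H=\sum_{x\in B^-}Y_x$ is a non-negative integer, so $(H-m)_+\ge H/2$. By (7.7), for large $L$,
$$g(r_0)\ge\mathbb E(H-m)_+-(3r_0)^ne(r_0)\ge(3/7)^nm\big(\tfrac12-Cr_0^{-\alpha}\big)\ge c_1>0 .$$

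Fix an even $M$ with $\frac13(M/2)^{n/2}\ge2M^{\lambda n}$, and put $r_k=M^kr_0$. We claim that, for large $L$,
$$g(r_k)\ge c_1(\ell r_k^n)^\lambda\qquad\text{whenever }r_k\le L. \tag{7.8}$$
This holds for $k=0$. Lemma 7.2 gives $g(r_{k+1})\ge2M^{\lambda n}g(r_k)-C\ell r_k^{n-\alpha}$. As $n(1-\lambda)>\alpha$, we have, uniformly for $r\le L$,
$$\frac{\ell r^{n-\alpha}}{(\ell r^n)^\lambda}\le L^{\vartheta(1-\lambda)-\alpha}\to0 . \tag{7.9}$$
So (7.8) follows by induction.

Let $r$ be the largest $r_k$ with $7r_k\le L/b$; then $r\ge cL$. Take $B=\{r,\dots,6r-1\}^n$. All the sets $P_x$ with $x$ within distance $r$ of $B$ lie in $I_{\mathbf a}$. Cut $I_{\mathbf a}$ and $I'_{\mathbf a}$ along the columns, apply (7.7) to the $O(L^n)$ pieces, and condition on $\omega_B$. As the two boxes have the same volume, we obtain
$$\mathbb E|\xi(I_{\mathbf a})-\xi(I'_{\mathbf a})|\ge g(r)-CL^n\ell r^{-\alpha}\ge cL^{\lambda\vartheta},$$
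by (7.8) and (7.9). Now (7.3) gives $D(L)\ge cL^{2\lambda\vartheta}$. Let $\lambda\uparrow1/2$, and then $\vartheta\uparrow2\alpha$. $\square$

For $\alpha>d$, part (ii) of Theorem 4.1 is satisfied by the Poisson process. For $(d-1)/2\le\alpha\le d$ it follows from Theorem 3.2. From now on we assume $d\ge2$ and $0<\alpha<(d-1)/2$. We need four more lemmas.

**Lemma 7.3.** *Consider a leaf process of size $r$ and a cube $U$ of side $r$. There is a random variable $\Gamma_U\ge1$ such that every box in $U$ is a disjoint union of at most $\Gamma_U$ boxes, each contained in one cell. The law of $\Gamma_U$ does not depend on $r$ or $U$, and all its moments are finite.*

*Proof of Lemma 7.3.* Divide $U$ into $2^d$ cubes of side $r/2$. Each successive leaf that meets $U$ covers a given one of them with probability $4^{-d}$, independently. So the number $k$ of such leaves needed to cover $U$ has an exponential tail. Their faces cut $U$ into at most $\Gamma_U=(2k+1)^d$ boxes, each contained in one cell. $\square$

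For a cube $U$ of side $r\ge2$, the *fine grid* is its partition into $\lceil r^d\rceil^d$ equal cubes. Every box in $U$ lies between two boxes made of cubes of this grid, the inner one possibly empty, whose volumes differ by at most $2d$.

**Lemma 7.4.** *Let $U$ be a cube of side $r\ge2$.*

(a) *If $\zeta$ consists of at most $3r^d$ points of $U$ and $t\in[0,1]$, there is a subset $\zeta^-$ of $\zeta$ with $|\zeta^-(I)-t\zeta(I)|\le C(\ln r)^{2d}$ for all boxes $I\subset U$.*

(b) *If $f:U\to[0,4]$ is measurable, there is a point set $\zeta^+$ in $U$ with $|\zeta^+(I)-\int_If|\le C(\ln r)^{2d}$ for all boxes $I\subset U$.*

*Proof of Lemma 7.4.* This is the argument of [2]. The Beck–Fiala theorem [3] concerns a family of subsets of a finite set in which each element belongs to at most $s$ subsets. It states that any weights in $[0,1]$ can be rounded to $0$ or $1$ with error at most $s$ on each subset.

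Given $k$ points, rank them in each coordinate, and apply the theorem to the products of dyadic intervals of ranks. Each point belongs to $O(\ln^d(2k))$ such products. The points of any box form a disjoint union of $O(\ln^d(2k))$ of them. This proves (a).

For (b), move the mass of $f$ in each cube of the fine grid to its center. The resulting weights are at most one, and the mass of a box changes by at most $8d$. Then round as above. $\square$

We write $J\preceq I$ if each side of the box $J$ is no longer than the corresponding side of $I$.

**Lemma 7.5.** *Let $U$ be a cube, $m\in\mathbb N_0$ and $v=2^{-m}|U|$. For every finite signed measure $Z$ on $U$ there is a step function $f_Z$ such that, for all boxes $I\subset U$,*
$$\sup|f_Z|\le C(m+1)^dv^{-1}\sup_J|Z(J)|, \tag{7.10}$$
$$\Big|\int_If_Z\Big|\le C(m+1)^d\sup_{J\preceq I}|Z(J)|, \tag{7.11}$$
$$\Big|Z(I)-\int_If_Z\Big|\le C(m+1)^d\sup_{|J|\le v}|Z(J)|. \tag{7.12}$$
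*Here $J$ runs over boxes in $U$, and $C$ depends only on $d$.*

*Proof of Lemma 7.5.* Let $U=[0,r)^d$. On $[0,r)$, let $E_a$ be the operator of averaging over dyadic intervals of length $r2^{-a}$. Put $E_{-1}=0$ and $\Delta_a=E_a-E_{a-1}$. Smolyak's projection [27] is
$$P=\sum_{|\mathbf a|\le m}\Delta_{a_1}\otimes\dots\otimes\Delta_{a_d}.$$
Define $f_Z$ by $\int\psi f_Z=\int P\psi\,dZ$. It is a signed sum of at most $2^d(m+1)^d$ step functions with values $Z(J)/|J|$, where $|J|\ge v$. This proves (7.10).

Say that a function on $[0,r)$ is of *type* $(\ell,w)$ if it is a linear combination of indicators of intervals of length at most $\ell$, with coefficients whose absolute values sum to at most $w$.

Let $K$ be an interval. Then $E_a\mathbf 1_K$ is the indicator of a subinterval of $K$, plus at most two terms $c\mathbf 1_J$ with $0\le c\le\min\{1,|K|/|J|\}$. Cutting each $J$ into $\lceil|J|/|K|\rceil$ equal pieces shows that $E_a\mathbf 1_K$ is of type $(|K|,5)$. So $\Delta_a\mathbf 1_K$ is of type $(|K|,10)$. Taking tensor products proves (7.11).

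Next, $(\mathrm{Id}-E_a)\mathbf 1_K$ is of type $(r2^{-a},4)$. It follows that $\Delta_a\mathbf 1_K$ is of type $(r2^{-a},12)$. We have the telescoping identity
$$\mathrm{Id}-P=\sum_{k=1}^d\ \sum_{a_1+\dots+a_{k-1}\le m}\Delta_{a_1}\otimes\dots\otimes\Delta_{a_{k-1}}\otimes(\mathrm{Id}-E_{m-a_1-\dots-a_{k-1}})\otimes\mathrm{Id}^{\otimes(d-k)}.$$
Each term, applied to $\mathbf 1_I$, is a combination of indicators of boxes of volume at most $v$, with total weight at most $12^d$. This proves (7.12). $\square$

Fix $\eta\in(0,1)$ so small that
$$\eta\le\alpha/14,\qquad \gamma:=\alpha+(d+2)\eta<d/2 .$$
Put $\theta=\eta^2/4$ and $w_r(v)=r^\eta\min\{1+\sqrt v,\,r^\gamma\}$.

**Lemma 7.6.** *Let $r$ be sufficiently large, let $U$ be a cube of side $r$, and let $\rho\in[1/2,2]$. To every finite point set $\zeta$ in $U$ one can associate a point set $\zeta'$ in $U$, measurably and equivariantly under translations, with the following properties. Write $Z(I)=\zeta(I)-\rho|I|$ and $Z'(I)=\zeta'(I)-\rho|I|$.*

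(a) *$|Z'(I)|\le w_r(|I|)$ for all boxes $I\subset U$.*

(b) *$|Z'(I)|\le C(\ln r)^{2d}\big(1+\sup_{J\subset U,\,J\preceq I}|Z(J)|\big)$ for all boxes $I\subset U$.*

(c) *$|\zeta'-\zeta|(U)\le Cr^{d-\alpha}$, provided that, for all boxes $J\subset U$,*
$$|Z(J)|\le\min\big\{r^{\eta-\theta}(1+\sqrt{|J|}),\ r^{\gamma+(d+1)\eta}\big\}. \tag{7.13}$$

*Proof of Lemma 7.6.* If (7.13) fails, let $\zeta'$ be given by Lemma 7.4 (b) with $f=\rho$. Then (a) and (b) hold.

Suppose that (7.13) holds. In particular, $\zeta(U)\le3r^d$. Apply Lemma 7.5 with $r^{2\gamma}/2<v\le r^{2\gamma}$, and put $t=r^{-\alpha}$. By (7.10),
$$\sup|f_Z|\le C(\ln r)^dr^{-\alpha-\eta}\le t\rho .$$
Hence $f=t\rho-(1-t)f_Z$ takes values in $[0,4t]$. Take $\zeta^-$ and $\zeta^+$ from Lemma 7.4, and set $\zeta'=\zeta-\zeta^-+\zeta^+$. Then (c) holds and, uniformly in $I$,
$$Z'(I)=(1-t)\Big(Z(I)-\int_If_Z\Big)+O\big((\ln r)^{2d}\big).$$
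Now (7.11) gives (b). Combining (b) with (7.13) gives $|Z'(I)|\le r^\eta(1+\sqrt{|I|})$. Combining (7.12) with (7.13) gives $|Z'(I)|\le r^{\eta+\gamma}$. In both cases the factor $r^{-\theta}$ absorbs the logarithms and the constants. This proves (a).

Each rounding is a choice among finitely many subsets. We take the first admissible one in lexicographic order, in coordinates relative to the corner of $U$. This makes the map measurable and equivariant. $\square$

*Proof of Theorem 4.1* (ii). Let $r_0$ be large, depending on $d$, $\alpha$ and $\eta$, and let $r_{j+1}=r_j^{1+\eta}$. Start from $\xi_{-1}=0$ and $\rho_{-1}=1$.

At stage $j\ge0$, take an independent leaf process of size $r_j$. For each leaf $U$, apply Lemma 7.6 to $\zeta=\xi_{j-1}|_U$ with $\rho=\rho_{j-1}$. Let $\xi_j$ coincide with the resulting $\zeta'$ on the cell of that leaf. Let $\rho_j$ be the intensity of $\xi_j$, and put $Z_j(I)=\xi_j(I)-\rho_j|I|$.

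The restriction of $\xi_j$ to a set depends only on the noise within distance $r_0+\dots+r_j\le2r_j$ of it.

*Step 1: a bound valid at every stage.* Let $U$ be a cube of side $r_j$. By Lemmas 7.3 and 7.6 (a), all boxes $I\subset U$ satisfy
$$\big|\xi_j(I)-\rho_{j-1}|I|\big|\le\Gamma_Uw_{r_j}(|I|).$$
Taking expectations gives $|\rho_j-\rho_{j-1}|\,|I|\le Cw_{r_j}(|I|)$. Hence
$$|Z_j(I)|\le C\,\Gamma_Uw_{r_j}(|I|)\qquad\text{for all boxes }I\subset U. \tag{7.14}$$
The choice $I=U$ gives $|\rho_j-\rho_{j-1}|\le Cr_j^{\eta+\gamma-d}$. For large $r_0$, all $\rho_j$ therefore lie in $[1/2,2]$, and the construction is well defined.

*Step 2: condition* (7.13) *rarely fails.* Put $s=r_j$ and $r=r_{j+1}$, so that $s^\eta\le r^{\eta-2\theta}$. Let $U$ be a cube of side $r$. Cover it by $k$ cubes of a grid of mesh $s$, where $k\le(2r/s)^d\le\min\{2^dr^{d\eta},r^d\}$.

Fix a box $J\subset U$. Let $J_1,\dots,J_k$ be its intersections with these cubes, and put $X_i=Z_j(J_i)$. These variables are centered, and they split into $6^d$ families of independent variables. Moreover $\mathbb E|X_i|\le4|J_i|$ and, by (7.14),
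$$\|X_i\|_p\le C_ps^\eta\big(1+\sqrt{|J_i|}\big)\qquad\text{for every }p\ge2.$$
If $|J_i|\ge1$, then $\mathbb EX_i^2\le Cs^{2\eta}|J_i|$. If $|J_i|<1$, we split the expectation at the level $y=s^\eta k^{1/p}$ and obtain
$$\mathbb EX_i^2\le y\,\mathbb E|X_i|+y^{2-p}\,\mathbb E|X_i|^p\le C_ps^{2\eta}k^{2/p}\big(|J_i|+k^{-1}\big).$$
Rosenthal's inequality [22] states that, for independent centered variables and $p\ge2$,
$$\Big\|\sum_i X_i\Big\|_p\le C_p\Big(\sum_i\mathbb EX_i^2\Big)^{1/2}+C_p\Big(\sum_i\mathbb E|X_i|^p\Big)^{1/p}.$$
Applying it to each family yields
$$\|Z_j(J)\|_p\le C_ps^\eta r^{d/p}\big(1+\sqrt{|J|}\big). \tag{7.15}$$

By Markov's inequality, $|Z_j(J)|>s^\eta r^{\theta/2}(1+\sqrt{|J|})$ has probability at most $C_pr^{d-p\theta/2}$. There are at most $Cr^{2d^2}$ boxes with corners on the fine grid of $U$. Every other box lies between two of them whose volumes differ by at most $2d$, and $\xi_j$ is a positive measure. Taking $p$ large, we see that the first bound in (7.13) holds for all $J\subset U$, outside an event of probability $O(r^{-d})$.

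For the second bound, (7.14) shows that $\sup_{J\subset U}|Z_j(J)|$ has $L^p$ norm at most
$$C_pks^{\eta+\gamma}\le C_pr^{\gamma+(d+1)\eta-2\theta}.$$
Markov's inequality applies again. So (7.13) fails for $\xi_j|_U$ with probability $O(r^{-d})$.

*Step 3: locality.* Keep the notation of Step 2, with $\zeta=\xi_j|_U$. We have $\|\zeta(U)\|_2\le Cr^d$ by (7.15), and $\zeta'(U)\le3r^d$ by Lemma 7.6 (a). Lemma 7.6 (c) and the Cauchy–Schwarz inequality give
$$\mathbb E|\zeta'-\zeta|(U)\le Cr^{d-\alpha}+Cr^{d/2}\le Cr^{d-\alpha}.$$
A given location in a leaf falling at time $\tau$ belongs to its cell with probability $e^{-\tau}$, independently of $\xi_j$. By the Mecke formula and stationarity,
$$\mathbb E|\xi_{j+1}-\xi_j|(Q)=r^{-d}\,\mathbb E|\zeta'-\zeta|(U)\int_0^\infty e^{-\tau}d\tau\le Cr_{j+1}^{-\alpha}.$$
These bounds are summable. So $\xi_j$ is eventually constant on each bounded set, almost surely. The limit $\xi$ has intensity in $[1/2,2]$. For $2r_j\le r<2r_{j+1}$,
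$$\delta(r)\le2\,\mathbb E|\xi-\xi_j|(Q)\le Cr_{j+1}^{-\alpha}\le Cr^{-\alpha}.$$

By (7.14), $\|\xi_j(Q)\|_8\le Cr_j^\eta$. The inequality $\|\cdot\|_4\le\|\cdot\|_1^{1/7}\|\cdot\|_8^{6/7}$ then gives, for $j\ge1$,
$$\big\|\,|\xi_j-\xi_{j-1}|(Q)\,\big\|_4\le Cr_j^{-\alpha/14}. \tag{7.16}$$
In particular, $\mathbb E\xi(Q)^4<\infty$.

*Step 4: variances of boxes.* Let $L>r_0$, and let $j$ be the least index with $r_j\ge L$. Then $r_j\le L^{1+\eta}$. Let $H_i(y)$ be the supremum of $|Z_i(I)|$ over the boxes $I\subset y+[0,L)^d$, and put $H_i=H_i(0)$. By (7.14),
$$\|H_j\|_p\le C_pL^{(1+\eta)(\eta+\gamma)}\qquad\text{for all }p .$$

Let $i>j$. By Lemmas 7.3 and 7.6 (b), all boxes $I\subset[0,L)^d$ satisfy
$$\big|\xi_i(I)-\rho_{i-1}|I|\big|\le C\,\Gamma_{[0,r_i)^d}(\ln r_i)^{2d}\Big(1+\max_yH_{i-1}(y)\Big),$$
where $y$ runs over at most $(5r_i)^d$ points of $L\mathbb Z^d$. The maximum has $L^q$ norm at most $(5r_i)^{d/q}\|H_{i-1}\|_q$. Replacing $\rho_{i-1}$ by $\rho_i$ adds at most the expectation of the right side. Thus, for every $p\ge1$ and $\varepsilon'>0$, there are $q$ and $C$ such that
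$$\|H_i\|_p\le Cr_i^{\varepsilon'}\big(1+\|H_{i-1}\|_q\big).$$

Fix an integer $k$, independent of $L$, with $(1+\eta)^k\alpha\ge14d$. We have $r_{j+k}\le L^{(1+\eta)^{k+1}}$. Applying the last inequality $k$ times, with $\varepsilon'$ small enough, gives
$$\|H_{j+k}\|_2\le CL^{\alpha'},\qquad\alpha':=(1+\eta)(\eta+\gamma)+\eta .$$
By (7.16), all later stages together change the count of a box $I\subset[0,L)^d$ by a variable whose $L^2$ norm is at most $CL^dr_{j+k}^{-\alpha/14}\le C$. Therefore
$$\mathbb V\xi(I)\le CL^{2\alpha'}\qquad\text{for all boxes }I\subset[0,L)^d. \tag{7.17}$$

*Step 5: the diaphony.* Dilate the whole construction so that $\xi$ has intensity one. This only changes the constants in Step 3 and in (7.17). By Hölder's inequality,
$$\mathbb V\xi(I_{\mathbf a})\le|I_{\mathbf a}|^{2/3}\big(\mathbb EN^4\big)^{1/3}\le CL^{2d}b^{-2|\mathbf a|/3}.$$
So the indices with $b^{|\mathbf a|}>L^{6d}$ contribute $O(1)$ to (7.2). There are $O(\ln^dL)$ other indices, and (7.17) applies to each of them. Hence $D(L)=O(L^{2\alpha'}\ln^dL)$. Since $\alpha'\to\alpha$ as $\eta\to0$, the result follows. $\square$

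*Proof of Corollary 5.1.* The event $\{\mathcal R>r\}$ is not affected by resampling the noise outside $Q^{+r}$. Hence
$$\delta_0(r)\le\delta(r)\le2\,\mathbb E\big[\xi(Q)\mathbf 1\{\mathcal R>r\}\big].$$
Both statements now follow from Theorem 3.1. $\square$

## References

[1] M. Aizenman, S. Goldstein, and J. L. Lebowitz, *Bounded fluctuations and translation symmetry breaking in one-dimensional particle systems*, J. Statist. Phys. **103** (2001), 601–618.

[2] J. Beck, *Balanced two-colorings of finite sets in the square I*, Combinatorica **1** (1981), 327–335.

[3] J. Beck and T. Fiala, *"Integer-making" theorems*, Discrete Appl. Math. **3** (1981), 1–8.

[4] J. van den Berg and J. E. Steif, *On the existence and nonexistence of finitary codings for a class of random fields*, Ann. Probab. **27** (1999), 1501–1522.

[5] D. Bilyk and S. Steinerberger, *Regularizing random points by deleting a few*, J. Geom. Anal. **35** (2025), no. 11.

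[6] C. Bordenave, Y. Gousseau, and F. Roueff, *The dead leaves model: a general tessellation modeling occlusion*, Adv. in Appl. Probab. **38** (2006), 31–46.

[7] D. Dereudre and D. Flimmel, *Non-hyperuniformity of Gibbs point processes with short-range interactions*, J. Appl. Probab. **61** (2024).

[8] J.-C. Deville and Y. Tillé, *Unequal probability sampling without replacement through a splitting method*, Biometrika **85** (1998), 89–101.

[9] R. Dwivedi, O. N. Feldheim, O. Gurel-Gurevich, and A. Ramdas, *The power of online thinning in reducing discrepancy*, Probab. Theory Related Fields **174** (2019), 103–131.

[10] S. J. Gould, *Bully for Brontosaurus: Reflections in Natural History*, W. W. Norton, 1991.

[11] A. Grafström, N. L. P. Lundström, and L. Schelin, *Spatially balanced sampling through the pivotal method*, Biometrics **68** (2012), 514–520.

[12] V. S. Grozdanov and S. S. Stoilova, *On the theory of b-adic diaphony*, C. R. Acad. Bulgare Sci. **54** (2001), no. 3, 31–34.

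[13] P. Hellekalek and H. Leeb, *Dyadic diaphony*, Acta Arith. **80** (1997), 187–196.

[14] A. E. Holroyd, R. Pemantle, Y. Peres, and O. Schramm, *Poisson matching*, Ann. Inst. Henri Poincaré Probab. Stat. **45** (2009), 266–287.

[15] A. E. Holroyd, O. Schramm, and D. B. Wilson, *Finitary coloring*, Ann. Probab. **45** (2017), 2867–2898.

[16] M. A. Klatt, G. Last, L. Lotz, and D. Yogeshwaran, *Invariant transports of stationary random measures: asymptotic variance, hyperuniformity, and examples*, arXiv:2506.05907, 2025.

[17] R. Lachièze-Rey, *Hyperuniform random measures, transport and rigidity*, arXiv:2510.18392, 2025.

[18] L. Lotz and M. A. Klatt, *Persistence of asymptotic variance under transport: from hyperfluctuation to stealthy hyperuniformity*, arXiv:2605.22803, 2026.

[19] M. Oshikawa, *Commensurability, excitation gap, and topology in quantum many-particle systems on a periodic lattice*, Phys. Rev. Lett. **84** (2000), 1535–1538.

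[20] M. D. Penrose and J. E. Yukich, *Central limit theorems for some graphs in computational geometry*, Ann. Appl. Probab. **11** (2001), 1005–1041.

[21] M. D. Penrose and J. E. Yukich, *Limit theory for random sequential packing and deposition*, Ann. Appl. Probab. **12** (2002), 272–301.

[22] H. P. Rosenthal, *On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables*, Israel J. Math. **8** (1970), 273–303.

[23] T. Schreiber, M. D. Penrose, and J. E. Yukich, *Gaussian limits for multidimensional random sequential packing at saturation*, Comm. Math. Phys. **272** (2007), 167–183.

[24] M. Schulte and V. Trapp, *Lower bounds for variances of Poisson functionals*, Electron. J. Probab. **29** (2024).

[25] R. Seri, *Statistical properties of b-adic diaphonies*, Math. Comp. **86** (2017), no. 304, 799–828.

[26] G. Smirnov and R. Vershynin, *Random sets are close to low-discrepancy sets*, arXiv:2607.12263, 2026.

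[27] S. A. Smolyak, *Quadrature and interpolation formulas for tensor products of certain classes of functions*, Dokl. Akad. Nauk SSSR **148** (1963), 1042–1045.

[28] S. Torquato and F. H. Stillinger, *Local density fluctuations, hyperuniformity, and order metrics*, Phys. Rev. E **68** (2003), 041113.

[29] W. B. Wu, *Nonlinear system theory: another look at dependence*, Proc. Natl. Acad. Sci. USA **102** (2005), 14150–14154.
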